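# Symmetry-protected incompleteness of distance graph neural networks for crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks that see only interatomic distances (dGNNs) confuse certain pairs of distinct structures, whatever the cutoff. Such structures have measure zero, but so do symmetric crystals, and the known guarantees of generic completeness do not cover them. Here we ask whether a space group can *enforce* a degeneracy, so that no parameter has to be tuned. We answer this question in all 230 space groups, for crystals with at least one atom of site symmetry $1$ or $m$. For almost all values of its free parameters, two rounds of message passing distinguish such a crystal from every non-congruent point set. There are exceptions in exactly three groups, $P6_2$, $P6_4$ and $I4_1cd$, and we list them all. Each has a unique indistinguishable partner. We also give protected degeneracies for crystals with all atoms on axes and inversion centers, and for the equilibrium geometry of benzene.

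## I. Introduction

Many machine-learning models of matter treat a structure as a graph whose edges carry interatomic distances [1,2]. Pozdnyakov and Ceriotti [3] showed that these dGNNs are incomplete at any cutoff, for molecules and for crystals, and Li et al. [4] added examples drawn from regular polyhedra. The pairs of Ref. [3] require some coordinates to take special values that no symmetry imposes. Its degenerate carbon crystals lie about 2 eV per atom above diamond, and its authors expected that a wider search would come closer to stable phases.

Later work suggests that degeneracies are rare. Almost all finite clouds are identified by a dGNN [5], as is every cloud in which the classes of equally labelled points do not all have the same centroid [6]. Lists of neighbor distances are generically complete for periodic sets, under an assumption that excludes repeated distances [7]. Stronger architectures are complete for all finite clouds [6,8,9], while the known failures of high-order descriptors are far from plausible chemistry [10].

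A stable crystal, however, is not a random point set. It usually has symmetry, which produces repeated distances, and a small change of pressure or of the interactions moves it only within the family that has the same space group and Wyckoff positions. This family has measure zero, and could lie entirely within the degenerate set. We call such a degeneracy *symmetry-protected*. There is a precedent in diffraction: Pauling and Shappell [11] found two arrangements of the cations of bixbyite with the same difference vectors, a property that Patterson named homometry [12].

Here we determine all symmetry-protected degeneracies of crystals that contain an atom free to move in at least two directions. The competing structure is arbitrary, and need not even be periodic.

## II. Weisfeiler-Lehman test for symmetric crystals

A structure is a nonempty, locally finite set of atoms in $\mathbb R^3$, each with a species. Congruences preserve species and may include reflections. As in Ref. [3], the Weisfeiler-Lehman (WL) test starts from the species $\ell^0$ and iterates

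$$
\ell^{t+1}(y)=\Big(\ell^t(y),\ \{\!\{(\ell^t(y'),|y-y'|)\}\!\}_{y'}\Big). \tag{1}
$$

Two structures are *equivalent* if the same labels occur in both at every iteration. They are *twins* if they are equivalent but not congruent.

We use one sufficient condition for equivalence. Suppose that $X$ and $Y$ split into classes $X_i$ and $Y_i$ of matching species, and that

$$
\{\!\{|x-x'|\}\!\}_{x'\in X_j}=\{\!\{|y-y'|\}\!\}_{y'\in Y_j}
\quad\text{for all } i,j,\ x\in X_i,\ y\in Y_i. \tag{2}
$$

By induction, $X_i$ and $Y_i$ then always receive the same label. They also have the same density, so every dGNN predicts the same energy per atom for $X$ and $Y$.

Let $X$ be a crystal with full space group $G$, lattice $\Lambda$ and point group $P$. It is a union of orbits $X_i=Gx_i$, $i=1,\dots,n$. Let $H_i$ be the stabilizer of $x_i$, and $V_i$ the affine subspace fixed by $H_i$. The *prototype* of $X$ is the family obtained by moving each $x_i$ within $V_i$ and varying the metric $q$ among the $P$-invariant ones.

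A member of the prototype is *generic* if its free fractional coordinates and the free coefficients of $q$ are algebraically independent over $\mathbb Q$. Almost every member is generic. We call an orbit *loose* if $\dim V_i\ge2$, that is, if its site symmetry is $1$ or $m$.

## III. A counterexample

Write a point as a complex horizontal coordinate and a height, and set $\omega=e^{i\pi/3}$. Take a hexagonal lattice with vertical period $c$, and place nine atoms in the cell:

$$
\begin{aligned}
A&:\ (0,\ kc/3), && k=0,1,2,\\
B^\pm&:\ (\omega^k w,\ d\pm kc/3), && k=0,\dots,5.
\end{aligned} \tag{3}
$$

The crystals $X^\pm=A\cup B^\pm$ have symmetry $P6_2$ and $P6_4$. They are equivalent for *every* choice of $w$, $d$ and the lattice constants.

Three signs are involved: the hand of the screw, the side of the nearest vertical lattice mirror on which $w$ lies, and the sign of the offset from the nearest $A$ layer. A reflection changes two of them. Passing from $X^+$ to $X^-$ changes only one.

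We prove the claim in a more general form. Let $G$ have a unique polar axis, which we call vertical. Its elements are pairs $g=(\bar g,\tau)$ of a plane isometry and a vertical shift. Define

$$
G^-=\{(\bar g,-\tau):(\bar g,\tau)\in G\}.
$$

Let $T$ be the group of vertical translations generated by the period $c$ and all the shifts $2\tau$. Assume that $G^-\ne G$, or equivalently $T\neq c\mathbb Z$. Let $Z$ be a nonempty union of orbits that lie on rotation axes and are invariant under $T$. For $x_1$ in a general position, set

$$
X^+=Gx_1\cup Z,\qquad X^-=G^-x_1\cup Z. \tag{4}
$$

For an orbit $Gx_j\subset Z$, the set $G^-x_j$ is its mirror image in a horizontal plane, and so is also $T$-invariant. The two sets agree modulo $T$, hence $G^-x_j=Gx_j$. Thus both crystals are unions of orbits, and it suffices to check Eq. (2) on the representatives $x_i$:

- The distances within $Z$, and those from $x_1$ to $Z$, are unchanged.
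- The distances from $x_1$ to its own orbit do not depend on the sign of $\tau$.
- In either crystal, the distances from $x_j$ to the orbit of $x_1$ are those from $x_1$ to $Gx_j$, each repeated $|H_j|$ times.

So $X^+$ and $X^-$ are equivalent.

For generic parameters they are not congruent. The labels separate the orbits (Appendix A1), so a congruence would map each orbit to its counterpart. After composing it with an element of $G^-$, we may assume that it fixes $x_1$. The distances from $x_1$ to the atoms of $Z$ are all different, so it fixes $Z$ pointwise and is the identity. But $X^+\ne X^-$.

Fifteen groups have $G^-\neq G$. The table compares the generator of $T$ with the spacing, along a rotation axis, of the atoms of one orbit [13].

| Space group | Generator of $T$ | Spacing on a rotation axis |
|---|---|---|
| $P4_1,\ P4_3$ | $c/2$ | no rotation axes |
| $P3_1,\ P3_2,\ P6_1,\ P6_5$ | $c/3$ | no rotation axes |
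| $Fdd2,\ I4_1,\ I4_1md$ | $c/2$ | $c$ |
| $R3,\ R3m$ | $c/3$ | $c$ |
| $R3c$ | $c/3$ | $c/2$ |
| $I4_1cd$ | $c/2$ | $c/2$ (position $8a$) |
| $P6_2,\ P6_4$ | $c/3$ | $c/3$ (position $3a$), $c$ (position $3b$) |

The construction therefore applies exactly to Wyckoff position $a$ of the last three groups. Any number of orbits, of any species, may be placed there.

## IV. Beyond the counterexample

The construction above exhausts the possibilities.

**Theorem.** *Let $X$ be a generic crystal with at least one loose orbit. Then $X$ has a twin if and only if all of the following hold:*

1. *its space group is $P6_2$, $P6_4$ or $I4_1cd$;*
2. *exactly one orbit is loose;*
3. *there is at least one other orbit, and all the other orbits occupy Wyckoff position $a$.*

*The twin is then unique up to congruence, and is given by Eq. (4). In every other case, any structure whose labels after two iterations all occur in $X$ is congruent to $X$.*

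In particular, two loose orbits guarantee generic completeness in every space group, and one suffices in 227 of them.

The proof has two parts. Appendix A shows that an equivalent structure must follow $X$ when its parameters are varied, with each atom tracing a rigid copy of one of the spaces $V_i$. Appendix B recovers the elements of $G$ from the distances by which they displace a moving atom. The only information that can be lost is the sign of the shifts along a polar axis. Appendix C adds that, when there is no twin, some finite cutoff already identifies $X$.

Without a loose orbit, other groups contribute. The bixbyite ambiguity [11] extends to a WL degeneracy with arbitrarily many parameters. The group $Ibca$ has three families of twofold axes,

$$
(u,0,\tfrac14),\qquad(\tfrac14,u,0),\qquad(0,\tfrac14,u).
$$

Let $\tau_1,\tau_2,\tau_3$ be the half-edges of the cell. They normalize the group, and their sum lies in $\Lambda$. An orbit on the $k$-th family is invariant under $\tau_k$, while either of the other two shifts replaces $u$ by $-u$. The orbits of inversion centers are invariant under all three.

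Take any crystal made of these orbits, and change the sign of every $u$. On any two orbits this change is a single translation, so Eq. (2) holds.

If all three families are occupied and the parameters are generic, the result is a twin. Indeed, a congruence would preserve $\Lambda$ and match the orbits. Its linear part would lie in the point group $mmm$, so modulo $G$ it would be a translation. That translation would have to belong, modulo $\Lambda$, to

$$
\{\tau_2,\tau_3\}\cap\{\tau_3,\tau_1\}\cap\{\tau_1,\tau_2\}=\emptyset .
$$

## V. Significance for chemical ML

A protected degeneracy survives any relaxation that preserves the symmetry. If a dGNN potential has such a structure as its ground state, it has the twin as a second ground state with exactly the same energy. Neither more data nor more layers can separate them.

Garnet illustrates both sides of our results. Its cations occupy positions $16a$, $24c$ and $24d$ of $Ia\bar3d$. In the subgroup $Ibca$, these are the inversion centers and the axial orbits with $u=1/8$ and $u=-1/8$. A dGNN that sees only the cations therefore cannot detect an exchange of the species on the dodecahedral and tetrahedral sites. The two arrangements differ, since nearest neighbors within $24c$ form triangles and those within $24d$ do not. Oxygen occupies a general position, so for generic parameters its inclusion removes this and every other ambiguity.

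Protection also occurs for a familiar molecule. The atoms of benzene lie at $\pm r_{\rm C}\mathbf u_k$ and $\pm r_{\rm H}\mathbf u_k$, where the three unit vectors $\mathbf u_k$ have mutual scalar products $-1/2$. Replace them by unit vectors with scalar products $+1/2$. In each shell, every atom still sees the cosines $\pm1,\pm\frac12,\pm\frac12$, so Eq. (2) holds for all bond lengths.

The new structure consists of two staggered $\mathrm{C_3H_3}$ units. For $r_{\rm C}=1.39$ Å, their carbon triangles are $2\sqrt{2/3}\,r_{\rm C}\approx2.27$ Å apart. This pair is of the same kind as the icosahedral example of Ref. [4], but one of its members is an undistorted molecule: every dGNN assigns this dimer the energy of benzene.

## VI. Conclusions

Generic completeness of dGNNs holds within almost every crystal prototype that has a loose orbit, despite the repeated distances that symmetry creates. The exceptions are confined to three polar space groups, where the network cannot relate the hand of a screw axis to the rest of the structure.

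The theorem concerns generic parameters, and leaves room for tuned degeneracies such as those of Ref. [3]. We do not estimate the finite cutoff, and we have not identified a material that adopts one of the exceptional prototypes. For prototypes without a loose orbit we have given examples but no classification.

## Appendix A: Deforming an equivalent structure

Let $X$ be generic, with orbit 1 loose, and let $|\cdot|$ denote its actual metric. Let $Y$ be a structure whose labels after two iterations occur in $X$. We write $\xi=(\xi_1,\dots,\xi_n)$, $\xi_i\in V_i$, for variable positions, and $U$ for the direction space of $V_1$.

We choose a *vertical* axis in two situations:

- If $P$ has a unique polar axis, that axis is vertical.
- If $P$ is neither polar nor cubic and $V_1$ is a plane, the vertical is the principal axis. In the monoclinic and orthorhombic systems we take the normal to $V_1$.

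In both situations the vertical line is $P$-invariant, and $\Lambda$ contains a vertical vector and two independent horizontal ones. Moreover, $V_1$ is the whole space, a horizontal plane or a vertical plane.

### 1. The labels separate the orbits

The squared distances from $\xi_i$ are the polynomials $q(\xi_i-g\xi_j)$ in $(q,\xi)$, which have rational coefficients. Call their multiset *row $i$*. By genericity, two of these polynomials have the same value at $X$ only if they are identical. Orbits with the same first label thus have the same row.

For $l\ne1$, the entry $q(\xi_1-\xi_l)$ occurs only in rows 1 and $l$. If it occurred in another row $k$, it would equal some $q(\xi_1-g\xi_k)$. Then $x_l$ and $gx_k$ would be equidistant from every point of $V_1$, giving $x_l\in H_1gx_k$. So the rows are distinct when $n\ge3$.

Suppose that $n=2$ and the two first labels agree. Every entry of row 2 that involves $\xi_1$ has quadratic part $|u|^2$ in $u\in U$.

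If $V_2$ is a point, $P$ fixes no nonzero vector, so the mean of $|u-Ru|^2$ over $R\in P$ is $2|u|^2$. Some entry $|\xi_1-g\xi_1|^2$ of row 1 then has a quadratic part other than $0$ or $|u|^2$, a contradiction.

If $V_2$ is not a point, all cross terms involve both variables, so equality of the rows forces every $|\xi_i-g\xi_i|^2$ to be constant. Then $P$ fixes $U$ pointwise and is $1$ or $m$. Both orbits are loose, and each is a translate of $\Lambda$. Two translates of the same species have an inversion center, which is not in $G$. This contradicts the choice of $G$ as the full space group.

The first labels therefore split $Y$ into classes $Y_i$, and the second labels give Eq. (2). In particular, the atoms of $Y$ are uniformly separated, and a ball of large radius $L$ contains of order $L^3$ of them.

### 2. The structure $Y$ exists for all $\xi$

For $y\in Y_i$ and $y'\in Y_j$, let $D_{yy'}$ be the unique polynomial $q(\xi_i-g\xi_j)$ whose value at $X$ is $|y-y'|^2$. Equation (2) holds for these polynomials too. Fix an atom $o$ as origin, and set

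$$
\Gamma_{yy'}=\tfrac12\,(D_{oy}+D_{oy'}-D_{yy'}).
$$

At $X$ this is the Gram matrix of $Y$, so its $4\times4$ minors vanish. By genericity they vanish identically. This use of generic coordinates is standard in rigidity theory [14].

Keep the actual metric and fix any $\xi$. We claim that $\Gamma(\xi)$ is positive semidefinite. Within the ball of radius $L$, a slab of thickness $2\epsilon L$ holds $O(\epsilon L^3+L^2)$ atoms. For small fixed $\epsilon$ and large $L$, the ball therefore contains three atoms, each at distance at least $\epsilon L$ from the span of the previous ones. The smallest eigenvalue of their Gram matrix is of order $L^2$.

In passing from $x$ to $\xi$, each $\sqrt{D_{yy'}}$ changes by at most $2\max_i|\xi_i-x_i|$. This $3\times3$ block thus changes by $O(L)$ and stays positive definite. A symmetric matrix of rank at most three with such a block is positive semidefinite. Hence there are points $y(\xi)\in\mathbb R^3$ with

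$$
|y(\xi)-y'(\xi)|^2=D_{yy'}(\xi).
$$

### 3. The motion is affine

The atoms $y$ for which $D_{oy}$ is independent of $\xi$ are at least as dense as $\Lambda$. Three of them, $t_1,t_2,t_3$, are therefore linearly independent. By the Cauchy-Schwarz inequality, the polynomials $\Gamma_{t_kt_l}(\xi)$ are bounded, hence constant. We may keep $o$ and these three atoms fixed.

The same inequality shows that each polynomial $\Gamma_{yt_k}(\xi)$ grows at most linearly. So every $y(\xi)$ is an affine function of $\xi$.

### 4. The vertical axis passes to $Y$

Suppose that a vertical has been chosen. Let $D^\parallel$ and $\Gamma^\parallel$ be obtained by taking for $q$ the squared vertical component, which is $P$-invariant. Then $\Gamma+\epsilon\Gamma^\parallel$ has rank at most three for every $\epsilon$.

In a basis made of the three atoms $t_k$ and of null vectors of $\Gamma(\xi)$, write

$$
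\Gamma=\begin{pmatrix}M&0\\0&0\end{pmatrix},\qquad
\Gamma^\parallel=\begin{pmatrix}M'&B\\B^T&C\end{pmatrix}.
$$

The Schur complement $\epsilon C-\epsilon^2B^T(M+\epsilon M')^{-1}B$ vanishes for small $\epsilon$. Since $M$ is positive definite, $C=0$ and $B=0$. Thus

$$
D^\parallel_{yy'}(\xi)=Q\big(y(\xi)-y'(\xi)\big)
$$

for a quadratic form $Q$. Its matrix $M'$ is polynomial in $\xi$, and bounded because $0\le D^\parallel\le D$. So $Q$ does not depend on $\xi$.

Both $Q$ and $|\cdot|^2-Q$ are nonnegative on the difference vectors of $Y$. If either were negative in some direction, these vectors would avoid a cone around it. The projection of $Y$ along that direction would be uniformly separated, and a ball would hold only $O(L^2)$ atoms. Both forms are therefore positive semidefinite.

The horizontal lattice vectors of $X$ give of order $L^2$ atoms of $Y$ in the kernel of $Q$, so this kernel contains a plane. A vertical lattice vector gives a nonzero null vector of $|\cdot|^2-Q$. Hence $Q$ is the squared component along a unit vector. After rotating $Y$, horizontal and vertical squared distances match those of $X$ separately.

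### 5. Each atom traces a rigid copy of $V_i$

We now add a common affine motion to all atoms, so that

$$
y(\xi)=\varphi_y(\xi_i)\quad\text{for } y\in Y_i, \tag{A1}
$$

where $\varphi_y:V_i\to\mathbb R^3$ is an isometric embedding. If there is a vertical, $\varphi_y$ will preserve the lengths of horizontal and vertical components.

Let $n\ge2$. The difference of two atoms outside $Y_i$ is affine in $\xi_i$, and its length is independent of $\xi_i$. It is therefore itself independent of $\xi_i$. For each $i$, subtract the $\xi_i$-dependence shared by the atoms outside $Y_i$. This gives the form (A1). The quadratic parts of the cross terms

$$
|\varphi_y(\xi_i)-\varphi_{y'}(\xi_j)|^2=|\xi_i-g\xi_j|^2,\qquad i\ne j, \tag{A2}
$$

and of their vertical versions give the stated properties.

Let $n=1$. Then $P$ is neither $1$ nor $m$, since $X$ would consist of at most two translates of $\Lambda$ and be centrosymmetric. The mean $\Pi$ of the elements of $P$ is thus zero or the vertical projection.

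Let $A_y:U\to\mathbb R^3$ be the linear part of $y(\xi)$. We have $A_y=A_{y'}$ exactly when $D_{yy'}$ is constant, and these entries correspond to the lattice translates of $x_1$. Each value $A$ is therefore taken with the density of $\Lambda$, and there are finitely many values. Comparing densities, the forms $|Au-A'u|^2$, as $A'$ runs over these values, are the forms $|u-Ru|^2$ with $R\in P/H_1$.

Their mean is $2|(1-\Pi)u|^2$, whichever $A$ we start from. The barycenter identity, used in a similar way in Ref. [8], gives

$$
|(A-\bar A)u|^2=|(1-\Pi)u|^2,
$$

where $\bar A$ is the mean value. The same holds for vertical components. Adding the common motion $(\Pi-\bar A)(\xi_1-x_1)$ proves (A1).

## Appendix B: Reconstruction from a loose orbit

### 1. One loose atom determines all other orbits

Let $i$ be loose, let $y\in Y_i$, and let $\varphi$ be an isometry of space that extends $\varphi_y$. Take $y'\in Y_j$ with $j\neq i$. By Eq. (A2), the points $\varphi^{-1}\varphi_{y'}(\xi_j)$ and $g\xi_j$ have the same distance from every point of $V_i$. They agree up to $H_i$, and since both are affine in $\xi_j$, one element of $H_i$ works throughout. Counting atoms in balls turns this inclusion into an equality:

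$$
\{\varphi_{y'}:y'\in Y_j\}=\{\varphi g|_{V_j}:g\in G\},\qquad j\ne i. \tag{B1}
$$

Write $V=V_1$ and $H=H_1$, and put the origin on $V$. Let $\Phi$ be the set of isometries that extend some $\varphi_y$ with $y\in Y_1$. Move $Y$ so that $\Phi$ contains the identity. Then $Y_j=X_j$ for all $j\neq1$.

If a second orbit is loose, Eq. (B1) applied to it gives $Y_1=X_1$ as well. This settles the point groups $1$ and $m$, for which $n\geq 2$ and all orbits are loose. From now on only orbit 1 is loose. Whenever we can show $G\subset\Phi$, we have $X_1\subset Y_1$, and counting gives $Y=X$.

### 2. Recognizable operations

The *displacement* of an isometry $h$ is the function $|\xi-h\xi|^2$ on $V$. If there is a vertical, we consider only isometries that preserve its direction up to sign, and record the horizontal and vertical parts separately. The displacement is unchanged on inverting $h$ or multiplying it on either side by an element of $H$.

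Call $g\in G$ *recognizable* if every isometry with the same displacement lies in $G$. Then

$$
\varphi\in\Phi\ \Longrightarrow\ \varphi g\in\Phi. \tag{B2}
$$

Indeed, let $\varphi$ extend $\varphi_y$. Each $y'\in Y_1$ for which $D_{yy'}$ is the displacement of $g$ has $\varphi_{y'}=\varphi h|_V$, where $h\in G$ has that displacement. By Eq. (2), the number of these atoms equals the finite number of such restrictions $h|_V$. All of them must occur, which proves (B2).

So $\Phi$ contains the subgroup generated by the recognizable elements, which include $H$. To find these elements we use two facts.

**(i)** *If $R,S\in O(3)$ and $|u-Ru|=|u-Su|$ on $U$, then $S\in HR^{\pm1}H$.*

If $U=\mathbb R^3$, the two matrices have the same symmetric part $\Sigma$. Their antisymmetric parts both have square $\Sigma^2-1$, so they agree up to sign.

If $U$ is a plane, the $2\times2$ blocks of $R$ and $S$ on $U$ have the same symmetric part. Write such a block as $\alpha+\kappa J+\beta F$, with $J$ a quarter-turn and $F$ a reflection. Its norm is $\sqrt{\alpha^2+\kappa^2}+|\beta|$. This norm equals 1, because $U$ and its image share a line. So $\kappa$ is fixed up to sign, and the block of $S$ is that of $R$ or $R^{-1}$. The block determines an orthogonal matrix up to multiplication by $H$ on both sides.

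**(ii)** *Let $\bar V$ be the Euclidean plane or a line in it, with pointwise stabilizer $\bar H$. If two plane isometries have the same nonconstant displacement on $\bar V$, then $\bar h\in\bar H\bar g^{\pm1}\bar H$.*

A rotation by $\theta$ about $p$ has displacement $4\sin^2(\theta/2)\,|\xi-p|^2$. A glide with axis $l$ and vector $t$ has displacement $4\operatorname{dist}(\xi,l)^2+|t|^2$. On the whole plane, these functions determine the isometry up to inversion. On a line, we use $\bar H$ to make both isometries rotations. The displacement then determines $|\theta|$, and $p$ up to reflection in the line.

It follows that three kinds of elements $g\xi=R\xi+t$ are recognizable.

**(a)** *$g$ fixes a point of $V$.* An isometry with the same displacement fixes that point too. By (i) it lies in $Hg^{\pm1}H$.

**(b)** *$R$ is a half-turn, and either $V=\mathbb R^3$ or the axis is not parallel to $V$.* By (i) we may write the other isometry as $R\xi+s$. The image $(1-R)U$ is the whole plane normal to the axis. So $s$ and $t$ have the same component in that plane, and their axial components agree up to sign. Thus $s=t$ or $s=-Rt$, which gives $g^{\pm1}$.

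**(c)** *$V$ is a vertical plane, $g$ reverses the vertical, and its horizontal displacement is not constant.* The vertical displacement determines the reflection of the heights, which is its own inverse. Applying (ii) to the horizontal part places the other isometry in $Hg^{\pm1}H$.

### 3. Cases in which these operations generate $G$

*A general position, with $P$ nonpolar.* By (a) and (b), an element is recognizable if its linear part is a half-turn or has no nonzero fixed vector. These elements form whole cosets of $\Lambda$. Their linear parts generate each of the 21 nonpolar crystal classes except $23$, where they generate $222$.

In a cubic group, every threefold $R\in P$ is the linear part of a pure rotation. Indeed, for each of the three cubic lattices, $1+R+R^2$ maps $\Lambda$ onto the lattice vectors along the axis, so a lattice translation makes $g^3=1$. These rotations are recognizable by (a), which settles class $23$.

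*A mirror plane in a cubic group.* Some twofold axis is not parallel to $V$, so (b) supplies a coset of $\Lambda$, and hence $\Lambda$. At least two threefold directions are not parallel to $V$. The corresponding pure rotations fix points of $V$, and their linear parts generate $23$. Together with $H$, and for $m\bar3m$ a diagonal half-turn from (b), they generate $P$.

*A vertical mirror plane, with $P$ nonpolar.* Here $P$ acts on the horizontal plane with a rotation of order at least three. The subgroup that fixes a nonzero horizontal vector of $U$ has index at least three. So (c) applies to at least two thirds of the cosets of $\Lambda$ that reverse the vertical. These generate a subgroup of $P$ of order greater than $|P|/2$, and therefore all of $G$.

In these three cases $Y=X$.

### 4. Polar axes and horizontal mirrors

In the remaining cases, either $P$ has a unique polar axis or $V$ is a horizontal mirror plane. All vertical displacements are then constant on $V$.

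Let $G'\subset G$ be the subgroup that preserves the upward direction, and $\bar G$ its projection on the horizontal plane. We have $X_1=G'x_1$, and $\bar G$ contains a nontrivial rotation. The vertical shifts define a homomorphism

$$
\chi:\bar G\to\mathbb R/c\mathbb Z .
$$

Let $\bar V$ be the projection of $V$. Its pointwise stabilizer $\bar H$ lies in the kernel of $\chi$.

Since $\Phi$ contains the identity, each $y\in Y_1$ has the form

$$
\varphi_y(\bar\xi,\zeta)=\big(\bar\varphi_y(\bar\xi),\ \zeta+f_y\big).
$$

The atoms with a given $\bar\varphi_y$ form a column of spacing $c$, as in $X_1$. The list of horizontal displacements from one column to the others is therefore the same as in $X_1$.

By (ii), the argument for Eq. (B2) applies in the plane to all elements of $\bar G$ with nonconstant displacement. These form the complement of a proper subgroup, so they generate $\bar G$. Counting shows that $Y_1$ and $X_1$ have the same horizontal projection. The offsets $f_y$ define a function $f:\bar G\to\mathbb R/c\mathbb Z$ with $f(1)=0$.

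We claim that the displacement of $\bar g\in\bar G$ on $\bar V$ determines $\chi(\bar g)$ up to sign. If it is not constant, this follows from (ii). If it is constant, $\bar g$ is, modulo $\bar H$, the projection of a lattice vector, and we know its length. There are four cases:

- For a generic monoclinic or orthorhombic lattice, projections of equal length are related by a symmetry of the lattice.
- For a primitive tetragonal or hexagonal lattice, $\chi$ vanishes on translations.
- For a body-centered tetragonal lattice, $\chi$ is $0$ or $c/2$ according to the parity of the squared length, in units of the shortest projected vector.
- For a rhombohedral lattice, $\chi$ is $0$ if that squared length is divisible by 3, and $\pm c/3$ otherwise.

This proves the claim. Every $D_{yy'}$ within $Y_1$ is the displacement of an element of $G'$, so

$$
f(a)-f(b)=\pm\big(\chi(a)-\chi(b)\big)\qquad\text{for all } a,b\in\bar G.
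$$

In particular $f(a)=\pm\chi(a)$. If $f(a)=\chi(a)$ and $f(b)=-\chi(b)$, this equation forces $2\chi(a)=0$ or $2\chi(b)=0$. Hence $f=\chi$ everywhere or $f=-\chi$ everywhere.

If $f=\chi$, then $Y=X$. This always holds for a horizontal mirror, because conjugation by the mirror shows that $2\chi=0$.

Otherwise $G$ is polar, $G^-\neq G$, $G^-\subset\Phi$ and $Y_1=G^-x_1$. If $n=1$, $Y$ is a mirror image of $X$. If $n\ge2$, Eq. (B1) shows that every other orbit is invariant under both $G$ and $G^-$, and hence under $T$. These orbits are not loose, so they lie on rotation axes. The table in Section III leaves only position $a$ of $P6_2$, $P6_4$ and $I4_1cd$. These groups have no mirrors, so $x_1$ is in a general position, and $Y$ is the twin of Eq. (4). Together with Section III, this proves the theorem. ∎

## Appendix C: Extension to a finite cutoff

Let $X$ be a generic crystal with a loose orbit and no twin. For each integer $k$, let $Y^{(k)}$ be any structure whose labels, after two iterations with cutoff $k$, occur in $X$. We show that $Y^{(k)}$ is congruent to $X$ for all large $k$.

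For large $k$ the first labels separate the orbits of $X$, and so divide $Y^{(k)}$ into classes. Its atoms are uniformly separated, and its distances below any fixed bound come from a finite list. Up to congruence, there are thus finitely many possibilities for the ball of a given radius around an atom.

Fix $r$. Suppose that for infinitely many $k$ some such ball of radius $r$ does not occur in $X$. A diagonal argument extends one of these balls to a structure that satisfies Eq. (2) at all distances, contradicting the theorem. So for large $k$, $Y^{(k)}$ agrees with a congruent copy of $X$ within distance $r$ of each of its atoms.

The last step is the usual local criterion for crystals [15]. There is an $r_0$ such that two copies of $X$ coincide if they agree within distance $r_0$ of a common atom. Indeed, modulo $G$, only finitely many isometries match two atom-centered balls large enough to contain four non-coplanar atoms. Each of those that is not a symmetry fails at some finite radius.

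Choose $s$ larger than the covering radius of $X$, and such that steps of length at most $s$ connect its atoms. With $r=r_0+s$, the copies attached to neighboring atoms coincide. By induction along such steps, $Y^{(k)}$ is a single copy of $X$. ∎
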